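# All, Not None: Agreement Across Tokenizers Forces Linear Properties of Next-Token Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask why next-token predictors have linear properties at all: why, for example, the unembeddings of "walked" and "walk" should differ by the same vector as those of "jumped" and "jump". Existing explanations assume latent concepts, independence or symmetry in the data. We instead use the fact that one language can be modeled with more than one tokenizer. First, we prove an identifiability result for predictors with different vocabularies. Under diversity conditions, each distinct pattern of difference vectors costs the second predictor exactly one dimension. Second, we deduce that agreement between two narrow predictors forces parallel vectors and relational linearity. Finally, we show that small cross-entropy suffices for parallelism. Suppose the embeddings have a Gaussian component, and two predictors of total width $D$ have excess loss at most $\exp(-C\sqrt{\log D})$. Then, under conditioning and tail assumptions, most of the difference vectors lie near $O(D^2)$ lines, whatever the size of the vocabulary. The order of this loss threshold is optimal.

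## 1 Introduction

Related pairs of words tend to have parallel difference vectors, both in word embeddings (Mikolov et al., 2013; Pennington et al., 2014) and in large language models (Park et al., 2024). Marconato et al. (2025) explained why such properties pass from one model to another. Under suitable conditions, they hold in all or none of the predictors that generate a given distribution. That work leaves open why the answer should be "all". It also leaves open what happens when models have different vocabularies.

The first question is hard because nothing within a single vocabulary favors linearity. Any unembeddings, parallel or not, define a valid distribution. Existing explanations therefore place a factorization or a symmetry in the data and recover it in the representations (Jiang et al., 2024; Trager et al., 2024; Korchinski et al., 2025; Storan et al., 2026). We ask: **Can linear properties be derived without assuming such a structure?**

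Our **main result** is that they can, and that the second open question supplies the mechanism. One tokenizer may have the tokens "walk" and "walked", while another spells the latter as "walk" followed by "ed". The second model's probability of "walk" is then a *sum* of two of the first model's probabilities. We prove that, when embeddings are sufficiently diverse, a narrow softmax can represent many such sums only if the summed tokens have parallel difference vectors.

The **first main contribution** (Section 3) is an identifiability theorem across tokenizers. It gives the exact width that the second model needs and determines its embedding at that width.

The **second main contribution** (Section 4) shows that agreement forces linear properties. For instance, if the shared tokens span the representation space and the second model has one extra dimension, then all split words of the above kind have a single offset vector, up to sign.

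The **third main contribution** (Section 5) replaces agreement by a bound on the training loss. Closeness in KL divergence generally fails to control representations (Nielsen et al., 2025), and the bounds of Nielsen et al. (2026) deteriorate with the smallest token probability, hence with the vocabulary size. Our bound has no such dependence, and a construction shows that its loss threshold has the right order. Exchanging tokens and contexts gives the same guarantees for steering vectors.

Section 6 discusses the scope of these results, and Section 7 relates them to earlier work.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $P_V$ for the orthogonal projector onto $V$, and $\frown$ for concatenation. For a set $B$ of tokens, $p(B\mid x)=\sum_{y\in B}p(y\mid x)$.

**Next-token predictors.** A model of *width* $d$ on a finite vocabulary $\mathcal A$ has embeddings $f(x)\in\mathbb R^d$, unembeddings $g(y)\in\mathbb R^d$ and biases $b(y)\in\mathbb R$. It predicts
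$$
p(y\mid x)=\exp\big(f(x)\cdot g(y)+b(y)\big)/Z(x).
$$
The function $f$ is arbitrary. A second model, with width $\tilde d$ and vocabulary $\tilde{\mathcal A}$, is written with tildes.

**Two vocabularies.** Fix a set $\mathcal X$ of contexts that both models can read. For each $u$ in a set $U\subseteq\tilde{\mathcal A}$, let the *block* $B_u\subseteq\mathcal A$ consist of the tokens that $u$ stands for. Blocks are nonempty and disjoint.

**Definition 1 (Agreement).** The two models *agree* if $\tilde p(u\mid x)=p(B_u\mid x)$ for all $u\in U$ and $x\in\mathcal X$. A token is *shared* if it forms a block by itself. The models are *anchored* if the vectors $g(y)$ of the shared tokens affinely span $\mathbb R^d$.

**Example 1 (Byte-pair encoding).** Let the first tokenizer be the second followed by merges $(u,v_u)\mapsto uv_u$, where the left parts $u$ are distinct and none is a right part. Let $\mathcal X$ be the valid token sequences that do not end in a left part. Then $B_u=\{u,uv_u\}$ for each left part, and all other tokens are shared. Two models that generate the same text distribution through these tokenizers agree.

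**Example 2 (Queries).** Let a query $q$ ask for a many-to-one function of the reply, such as its lower-case form or its translation into a language without grammatical gender. Take $\tilde f(x)=f(x\frown q)$ with the same unembeddings and biases, and let $B_u$ be the preimage of $u$. Agreement now says that a single model answers consistently with and without the query.

## 3 Identifiability across tokenizers

### 3.1 Joint complexity of two models

Choose a pivot $y_u$ in each block and define, for $z\in\mathbb R^d$,
$$
h_u(z)=\log\sum_{y\in B_u}\exp\big(z\cdot(g(y)-g(y_u))+b(y)-b(y_u)\big).
$$
Thus $h_u(f(x))=\log p(B_u\mid x)-\log p(y_u\mid x)$.

Fix $y_0\in\mathcal A$. Let $\mathcal L$ be the space of functions on $\mathcal X$ spanned by
$$
1,\qquad \log\frac{p(y\mid x)}{p(y_0\mid x)}\quad(y\in\mathcal A),\qquad \log\frac{\tilde p(u\mid x)}{p(y_0\mid x)}\quad(u\in U).
$$
It does not depend on $y_0$. We call $\kappa=\dim\mathcal L-1$ the *joint complexity*. It is a two-model counterpart of the effective complexity of Marconato et al. (2025).

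**Lemma 2.** (i) $\kappa\le d+\tilde d+1$. (ii) If the models agree, then $h_u\circ f\in\mathcal L$ for every $u$. (iii) If they agree and are anchored, then $\mathcal L$ contains the coordinates of $f$ and consists of affine functions of $\tilde f$. In that case $\kappa\le\tilde d$.

Proofs for this section are in Appendix A.

### 3.2 Diversity and shapes

The usual diversity condition excludes linear relations among the coordinates of the embedding (Khemakhem et al., 2020; Roeder et al., 2021). We also need to exclude relations involving the $h_u$. Let $\Delta$ be a subspace of $\operatorname{span}\{g(y)-g(y_0):y\in\mathcal A\}$ that contains all differences of unembeddings within blocks.

**Definition 3 ($s$-diversity).** The first model is *$s$-diverse on $\Delta$* if every function
$$
z\mapsto a+v\cdot z+\sum_{u\in J}c_uh_u(z),\qquad v\in\Delta,\quad |J|\le s,
$$
that vanishes at all the embeddings $f(x)$ vanishes on $\mathbb R^d$.

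These functions are analytic and depend only on $P_\Delta z$. The condition therefore holds for every $s$ if the closure of $\{P_\Delta f(x)\}$ has positive measure in $\Delta$. It also holds for almost every choice of $\dim\Delta+s+1$ embeddings. Both statements are true whatever the unembeddings are.

**Definition 4 (Shape).** A block is a *simplex* if it has at least two tokens and their unembeddings are affinely independent. Two simplices have the same *shape* if their sets $\{(g(y),b(y))\}\subset\mathbb R^{d+1}$ are translates of each other.

Equal shape is the classical analogy structure. If {walk, walked} and {jump, jumped} have the same shape, with the tokens matched in this order, then
$$
g(\text{walked})-g(\text{walk})=g(\text{jumped})-g(\text{jump}),\qquad
\frac{p(\text{walked}\mid x)}{p(\text{walk}\mid x)}=\frac{p(\text{jumped}\mid x)}{p(\text{jump}\mid x)}.
\tag{1}
$$

**Lemma 5.** The functions $h_u$ of simplices with pairwise different shapes are linearly independent modulo affine functions.

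### 3.3 Identifiability of the second model

**Theorem 6.** Suppose that the blocks partition $\mathcal A$, that each is a singleton or a simplex, and that the unembeddings of the shared tokens affinely span $\mathbb R^d$. Let $u_1,\dots,u_r$ represent the shapes that occur, and let the first model be $r$-diverse on $\mathbb R^d$. Then
$$
\text{some model of width }\tilde d\text{ on }U\text{ agrees with the first}\iff\tilde d\ge d+r.
$$
Every such model satisfies, for some matrix $M$ and vector $m$,
$$
\big(f(x),\,h_{u_1}(f(x)),\dots,h_{u_r}(f(x))\big)=M\tilde f(x)+m\qquad(x\in\mathcal X).
$$
If $\tilde d=d+r$, then $M$ is invertible.

So the narrowest second model carries the first embedding together with one nonlinear feature for each shape.

Marconato et al. (2025) suggested that their equivalence might extend to the tokens that two vocabularies have in common. For shared tokens, their theorem applies directly to the renormalized distributions. However, a string can lie in both vocabularies without being shared, as "walk" does. Its two log-probabilities then differ by $h_u(f(x))$, which under the above hypotheses is not affine in $f(x)$.

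## 4 Linear properties forced by agreement

Proofs for this section are in Appendix B.

### 4.1 Parallel vectors

The next result needs neither anchoring nor a partition. It therefore also covers tokenizers that each split some tokens of the other.

**Theorem 7.** Suppose that the models agree and that the first is $(r+1)$-diverse on $\Delta$, where $r\ge\max\{0,\kappa-\dim\Delta\}$. Then:

(i) The simplices have at most $r$ different shapes.

(ii) There are at most $r$ reference blocks such that every edge of every polytope $\operatorname{conv}g(B_u)$ is parallel to an edge of a reference polytope.

By Lemma 2, one can always take $r=d+\tilde d+1-\dim\Delta$. For anchored models and $\Delta=\mathbb R^d$, one can take $r=\tilde d-d$ when this is nonnegative. Neither value depends on the number of blocks.

Part (i) derives the equality of probability ratios in (1), which classical accounts of analogies take as their premise. Within each shape, it gives an additive decomposition of the unembeddings into a stem vector and an ending vector.

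Ordinary diversity would not suffice. If $f$ takes only $d+1$ affinely independent values, then every function of $f(x)$ is affine in it. A second model of width $d$ can then match the block probabilities for arbitrary unembeddings.

### 4.2 Relational linear property

Agreement also constrains the second model. Following Marconato et al. (2025), we say that it *linearly represents* a query $u$ on a subspace $\Gamma$ if there are a matrix $A_u$ and a vector $a_u$ with
$$
P_\Gamma\tilde f(x\frown u)=P_\Gamma\big(A_u\tilde f(x)+a_u\big)\qquad(x\in\mathcal X).
$$

**Proposition 8.** Let the models agree and be anchored. Let $Y\subseteq\tilde{\mathcal A}$ be a set of endings with $uv\in B_u$ for all $v\in Y$. Suppose that the models also agree on these endings: $\tilde p(v\mid x\frown u)=p(uv\mid x)/p(B_u\mid x)$. Then the second model linearly represents $u$ on $\Gamma=\operatorname{span}\{\tilde g(v)-\tilde g(v'):v,v'\in Y\}$.

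## 5 Linear properties shared by all accurate models

We now drop agreement and assume only that both models fit the same data. Proofs are in Appendices C and D.

Let $p^*$ be the data distribution of the context $x\in\mathcal X$ and the next token $y\in\mathcal A$. Let $\tilde p^*(\cdot\mid x)$ be the law of the next token under the second tokenizer, so that $\tilde p^*(u\mid x)=p^*(B_u\mid x)$ for $u\in U$. The *excess losses* of the two models are
$$
\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid x)\,\|\,p(\cdot\mid x)\big)\quad\text{and}\quad
\mathbb E\,\mathrm{KL}\big(\tilde p^*(\cdot\mid x)\,\|\,\tilde p(\cdot\mid x)\big).
$$

### 5.1 Small loss forces parallel vectors

Let $G_u$ be the matrix with rows $g(y)-g(y_u)$, for $y\in B_u\setminus\{y_u\}$. Let $w_u(x)$ be the vector of the corresponding log-odds $\log(p(y\mid x)/p(y_u\mid x))$. Fix a probability distribution $\nu$ on $U$, such as the relative frequencies of some blocks, and a positive semidefinite $d\times d$ matrix $\Sigma$.

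**Definition 9 (Regularity).** The setting is *$(k,R,D)$-regular* if there is a random vector $n\in\mathbb R^d$, jointly distributed with $x$, such that the following hold for all $u,v$ in the support of $\nu$.

- **(R1) Conditioning.** We have $2\le|B_u|\le k$ and $\mathbb E|w_u|^4\le R$. The eigenvalues of $G_u\Sigma G_u^\top$ lie in $[1/R,R]$.
- **(R2) Gaussian component.** Put $z_u=G_un$ and $m_u=w_u-z_u$. The law of $(m_u,m_v,z_u,z_v)$ is within 2-Wasserstein distance $D^{-3}$ of that of $(m_u,m_v,G_un',G_vn')$, where $n'\sim N(0,\Sigma)$ is independent of $(x,n)$.
- **(R3) Lower tail.** $\Pr\big[p^*(B_u\mid x)<\nu(u)e^{-R\sqrt{\log D}}\big]\le D^{-2}$.

Condition (R2) is a quantitative form of diversity. It holds if $f(x)$ is an arbitrary random vector plus an independent $N(0,\Sigma)$ vector. It involves only two blocks at a time, and its tolerance allows discrete contexts. Condition (R3) holds for a suitable $R$ if $\log(p^*(B_u\mid x)/\nu(u))$ has a sub-Gaussian lower tail. None of the conditions concerns the second model.

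We measure angles in the inner product $\langle a,a'\rangle=a^\top\Sigma a'$. If $f(x)$ is Gaussian with covariance $\Sigma$, then the cosine between two difference vectors is the correlation of their log-odds across contexts.

**Theorem 10.** For all $k\ge2$, $R\ge1$, $\theta\in(0,\pi/2)$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $D\ge\max\{C,\,d+\tilde d+2\}$ be an integer, and let the setting be $(k,R,D)$-regular. Suppose that both excess losses are at most $\varepsilon$, where
$$
0<\varepsilon\le e^{-C\sqrt{\log D}}.
$$
Then there are at most
$$
CD+D^2\varepsilon^2e^{C\sqrt{\log D}}
$$
lines through the origin such that, in a set of blocks of $\nu$-mass at least $1-\eta$, every difference $g(y)-g(y')$ of distinct tokens in a block is within angle $\theta$ of one of the lines.

The number of lines is always $O(D^2)$. It is $O(D)$ when $\varepsilon\le D^{-\alpha}$ for a fixed $\alpha>1/2$. By comparison, covering all directions in $\mathbb R^d$ takes exponentially many lines. The threshold decays more slowly than every power of $D$, so it is eventually met by any loss that follows a power law in the width.

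The proof builds, for each block, an oscillating test function of the context. This function correlates with the sum over its own block and is almost orthogonal to the sums over blocks that point elsewhere. Many separated directions thus produce a nearly diagonal matrix, whose rank the two widths cannot supply. The main difficulty is that cross-entropy permits rare but very large logit errors. We control these by choosing the blocks at random.

### 5.2 The loss threshold is optimal

**Theorem 11.** For every integer $K\ge1$ there is $c>0$ such that, for all large $D$, there is a $(2,4,D)$-regular setting with $d+\tilde d+2\le D$ in which:

- both excess losses are at most $e^{-c\sqrt{\log D}}$;
- $\nu$ is uniform on $D^K$ blocks whose difference vectors span lines at pairwise angles of at least $\pi/3$.

For $\theta<\pi/6$, each line covers at most one of these blocks. Taking $K=3$ shows that Theorem 10 fails if the constant in its loss threshold is too small. No threshold of the form $e^{-o(\sqrt{\log D})}$ gives a polynomial bound on the number of lines.

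### 5.3 Linear steering

Sums of probabilities also arise when part of the *context* is hidden, for example when a word is masked or a control token is dropped. Let the blocks $B_u$ now partition a finite set of contexts according to the visible part $u$. The second model, which may be the same network, predicts $y$ from $u$. Agreement becomes the law of total probability,
$$
\tilde p(y\mid u)=\sum_{x\in B_u}p^*(x\mid B_u)\,p(y\mid x).
$$
Assume that every token and every context has positive marginal probability.

**Corollary 12.** Theorems 7 and 10 hold for the differences $f(x)-f(x')$ within blocks of contexts. The excess losses are the usual next-token ones, and the other quantities are replaced as follows.

| In Theorems 7 and 10 | Replaced by |
|---|---|
| context $x\sim p^*$, with vector $f(x)$ | token $y\sim p^*$, with vector $g(y)$ |
| token $y\in B_u$, with $(g(y),b(y))$ | context $x\in B_u$, with $(f(x),\log(p^*(x)/Z(x)))$ |
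| $p(y\mid x)$ | $p^*(x)\,p(y\mid x)/p^*(y)$ |
| $\tilde p(u\mid x)$ | $p^*(B_u)\,\tilde p(y\mid u)/p^*(y)$ |
| $p^*(B_u\mid x)$ | $p^*(B_u\mid y)$ |

Under these hypotheses, changing the hidden part moves the embedding along one of a limited set of directions. Their number depends on the widths and not on the number of contexts.

## 6 Discussion

**Do the assumptions already contain the conclusion?** They do not. Diversity and regularity hold for Gaussian embeddings together with exponentially many well-separated difference vectors (Appendix D, Step 1). Such a model predicts its own distribution perfectly. What fails is the existence of a second narrow and accurate model for the other tokenizer. Under our assumptions, a distribution that falls on the "none" side of the dichotomy is easy to model with one vocabulary and hard with the other.

**What is left unexplained?** Our theorems bound the number of directions. They do not say that the resulting classes match human categories, and they do not analyze training. Theorem 10 is informative only when there are many more blocks than lines, and its constants are too large to certify a present-day model. Condition (R2) is an idealization that we have not tested empirically. In Corollary 12 it also requires a very large vocabulary.

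## 7 Related work and future directions

**Theoretical studies on linear properties.** Pennington et al. (2014) and Arora et al. (2016) start from relations between probability ratios. Park et al. (2024) and Jiang et al. (2024) use latent concepts. Trager et al. (2024) prove that additive structure corresponds to conditional independence. Korchinski et al. (2025) assume independently acting attributes, while Karkada et al. (2026) and Storan et al. (2026) assume symmetric statistics. Saurez et al. (2026) and Quigley (2026) argue from limited dimension, given shared attributes or predicates to be read out. To our knowledge, parallelism has not previously been derived from agreement between tokenizations.

**Identifiability of representations.** The results of Khemakhem et al. (2020), Roeder et al. (2021), Marconato et al. (2025) and Nielsen et al. (2026) use a common label set and transfer properties that one model already has. Ours show that the properties must be present. It remains open whether the quadratic term in Theorem 10 is needed, and whether the bound $\tilde d-d$ of Theorem 7 has an equally robust version.

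**The softmax bottleneck.** Mixtures and pointwise nonlinearities are known to raise the rank of a logit matrix (Yang et al., 2018; Ganea et al., 2019). Theorem 6 determines the increase caused by merging tokens.

**Techniques.** Comparing complex poles is a classical way to identify neural networks (Fefferman, 1994). Our use of normals in Lemma 5 follows the idea of the logarithmic Gauss map (Kapranov, 1991). Lower bounds on linear approximation through nearly orthogonal oscillating functions go back to Barron (1993); see also Siegel and Xu (2021). Those bounds concern squared error. Under weaker norms, orthogonality alone does not prevent low-rank approximation (Malykhin, 2024), which is why cross-entropy needs the additional argument in Appendix C.

# Appendices

## A Proofs of Section 3

### A.1 Proof of Lemma 2

(i) Each generator of $\mathcal L$ is a linear combination of $1$, the coordinates of $f$ and $\tilde f$, and $\log(Z/\tilde Z)$.

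(ii) Agreement gives $h_u(f(x))=\log\tilde p(u\mid x)-\log p(y_u\mid x)$, which lies in $\mathcal L$.

(iii) Take $y_0$ to be shared, say $B_{u_0}=\{y_0\}$. The generators of the third kind equal $\log(\tilde p(u\mid x)/\tilde p(u_0\mid x))$, so they are affine in $\tilde f$. When $B_u=\{y\}$, this generator also equals $f(x)\cdot(g(y)-g(y_0))$ plus a constant. These differences span $\mathbb R^d$. Hence the coordinates of $f$ lie in $\mathcal L$ and are affine in $\tilde f$, and so are the generators of the second kind. ∎

### A.2 Proof of Lemma 5

**Proof sketch.** We extend $e^{h_u}$ to $\mathbb C^d$. A linear relation forces two of the zero sets to share an open piece, and a suitable piece determines the shape.

**Step 1: The zero sets.** For $z\in\mathbb C^d$ and $y\in B_u$, put
$$
t_y(z)=\exp\big(z\cdot(g(y)-g(y_u))+b(y)-b(y_u)\big),\qquad F_u=\sum_{y\in B_u}t_y,\qquad X_u=F_u^{-1}(0).
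$$
Let $E_u=\{t\in\mathbb C^{B_u}:\sum_yt_y=0\}$, and let $V_u$ be the complex span of the differences in $g(B_u)$. By affine independence, $T_ut=\sum_yt_yg(y)$ is an isomorphism $E_u\to V_u$.

On $X_u$ we have $\nabla F_u(z)=T_ut(z)\ne0$, so $X_u$ is a smooth hypersurface. The map $z\mapsto(t_y(z))_{y\ne y_u}$ is a submersion onto $(\mathbb C\setminus\{0\})^{|B_u|-1}$. Thus $X_u$ is nonempty, and $t$ maps its open subsets onto open subsets of $E_u\cap\{t_{y_u}=1\}$. In particular, the normals along any nonempty open piece of $X_u$ span $V_u$.

**Step 2: Two zero sets overlap.** Suppose that $\sum_{u\in J}c_uh_u$ is affine, where $J$ is nonempty, the shapes are distinct and every $c_u\ne0$. Then $\sum_uc_u\nabla F_u/F_u$ is constant on $\mathbb R^d$, and hence constant as a meromorphic map on $\mathbb C^d$.

The $u$-th term is unbounded near each point of $X_u$. So $X_u$ lies in the union of the finitely many closed sets $X_v$ with $v\in J\setminus\{u\}$. Every nonempty open subset of $X_u$ therefore contains a nonempty open subset $O$ lying in a single $X_v$. Both hypersurfaces are smooth, so $O$ is also open in $X_v$, and their normals along $O$ are proportional. By Step 1, $V_u=V_v$ and $|B_u|=|B_v|$.

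**Step 3: Some block has at least three tokens.** Choose $u\in J$ to be such a block, with $v$ and $O$ as above. Let $L=T_v^{-1}T_u:E_u\to E_v$ have coordinates $L_a$, $a\in B_v$. Proportionality of the normals gives, for distinct $a,a'\in B_v$,
$$
t_a/t_{a'}=L_a(t)/L_{a'}(t)\quad\text{on }O,\qquad\text{where }t=(t_y)_{y\in B_u}.
\tag{2}
$$
Write $g(a)-g(a')=\sum_{y\in B_u}\alpha_yg(y)$ with $\sum_y\alpha_y=0$. Logarithmic differentiation of (2) gives
$$
\frac{dL_a}{L_a}-\frac{dL_{a'}}{L_{a'}}=\sum_{y\in B_u}\alpha_y\frac{dt_y}{t_y}
\tag{3}
$$
on an open subset of $E_u\cap\{t_{y_u}=1\}$. Both sides are rational, invariant under scaling, and zero in the radial direction. So (3) is an identity on $E_u$.

Since $|B_u|\ge3$, the linear forms $t_y$ are pairwise non-proportional on $E_u$, and so are the $L_a$. Compare poles and residues in (3). We obtain $L_a=\lambda_at_{\sigma(a)}$ for scalars $\lambda_a\ne0$ and a bijection $\sigma:B_v\to B_u$, together with
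$$
g(a)-g(a')=g(\sigma(a))-g(\sigma(a')).
$$
Now $\sum_aL_a=0$, and up to scale the only linear relation among the $t_y$ on $E_u$ is $\sum_yt_y=0$. Hence all the $\lambda_a$ are equal. Equation (2) then gives $b(a)-b(a')=b(\sigma(a))-b(\sigma(a'))$. The two shapes coincide, a contradiction.

**Step 4: All blocks are pairs.** Write $F_u=1+e^{\delta_u\cdot z+\beta_u}$. Choose $u\in J$ with $|\delta_u|$ largest, and choose $O$ inside the component $\{\delta_u\cdot z+\beta_u=i\pi\}$ of $X_u$. Since $V_u=V_v$, we have $\delta_v=s\delta_u$ for a real $s$ with $0<|s|\le1$. As $O\subseteq X_v$, the number $s(i\pi-\beta_u)+\beta_v$ is an odd multiple of $i\pi$. So $s=\pm1$ and $\beta_v=s\beta_u$. Either sign gives equal shapes, a contradiction. ∎

### A.3 Proof of Theorem 6

Suppose that the models agree. By Lemma 5 and $r$-diversity, the $d+r+1$ functions
$$
1,\ f_1,\dots,f_d,\ h_{u_1}\circ f,\dots,h_{u_r}\circ f
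$$
are linearly independent. By Lemma 2 they are affine in $\tilde f$, which gives $M$ and $m$. A dependence among the rows of $M$ would make a nontrivial combination of the last $d+r$ functions constant. So $M$ has rank $d+r$. Thus $\tilde d\ge d+r$, and $M$ is invertible when equality holds.

Conversely, choose the pivots so that they correspond under the translations between blocks of equal shape. Then $h_u=h_{u_i}$ whenever $u$ has the $i$-th shape, and $h_u=0$ for singletons. Let $\iota_u\in\mathbb R^r$ be the $i$-th basis vector in the first case and zero in the second. Set
$$
\tilde f=(f,h_{u_1}\circ f,\dots,h_{u_r}\circ f),\qquad\tilde g(u)=(g(y_u),\iota_u),\qquad\tilde b(u)=b(y_u).
$$
The logit of $u$ is $\log p(B_u\mid x)+\log Z(x)$. The blocks partition $\mathcal A$, so the models agree. Larger widths follow by padding with zeros. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 7

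**Step 1: Counting dimensions.** Suppose that $r+1$ of the $h_u$ were independent modulo affine functions. Together with the functions $a+v\cdot z$, $v\in\Delta$, they would span a space of dimension $\dim\Delta+r+2>\dim\mathcal L$. Composition with $f$ maps this space into $\mathcal L$, by Lemma 2(ii) and the choice of $\Delta$. It is injective by diversity, which is impossible.

So the $h_u$ span at most $r$ dimensions modulo affine functions. Lemma 5 now gives (i). For (ii), choose reference blocks whose functions form a basis of this span.

**Step 2: Isolating an edge.** Let $\delta$ be the direction of an edge of $\operatorname{conv}g(B_u)$. The vectors $v\perp\delta$ whose maximum over this polytope is attained exactly on that edge form a nonempty open subset of $\delta^\perp$. Choose $v$ in this set so that the only differences within reference blocks that are orthogonal to $v$ are multiples of $\delta$. This excludes finitely many proper subspaces of $\delta^\perp$.

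For any block $u'$, define
$$
Q(h_{u'})=\lim_{T\to\infty}\big[h_{u'}(Tv+\delta)-2h_{u'}(Tv)+h_{u'}(Tv-\delta)\big].
$$
Only the tokens of $B_{u'}$ that maximize $v\cdot g(y)$ survive in the limit. Thus $Q(h_{u'})$ is the second difference at $s=0$ of $\log\sum_y\exp(s\,\delta\cdot g(y)+b(y))$, with the sum taken over those tokens.

For $u'=u$ this function is strictly convex, so $Q(h_u)>0$. For a reference block with no edge parallel to $\delta$, all the maximizers have the same unembedding, so $Q(h_{u'})=0$. But $Q$ is linear and vanishes on affine functions, and $h_u$ is an affine function plus a combination of the reference functions. Hence some reference block has an edge parallel to $\delta$. ∎

### B.2 Proof of Proposition 8

For $v,v'\in Y$, taking log-ratios gives
$$
\tilde f(x\frown u)\cdot(\tilde g(v)-\tilde g(v'))=f(x)\cdot(g(uv)-g(uv'))+\text{const}.
$$
The right side is affine in $\tilde f(x)$ by Lemma 2(iii). The differences on the left span $\Gamma$, so $P_\Gamma\tilde f(x\frown u)$ is affine in $\tilde f(x)$. ∎

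## C Proof of Theorem 10

**Proof sketch.**

1. We say that one block covers another if its span nearly contains the other's difference vector.
2. We build test functions that distinguish each block from all the blocks that do not cover it.
3. We show by a rank argument that few blocks are covered only rarely.
4. A small random sample of blocks then covers most of the others.

Throughout, $c,C>0$ depend only on $(k,R,\theta,\eta)$ and may change from line to line. We take $D$ large in terms of these parameters. All blocks lie in the support of $\nu$.

### C.1 Covering

It suffices to treat one arbitrarily chosen difference $\delta_u$ in each block. The theorem follows by applying this case $\binom k2$ times, with $\eta/\binom k2$ in place of $\eta$.

Put $S_u=G_u\Sigma G_u^\top$, and let $V_u\subseteq\mathbb R^d$ now denote the column space of $\Sigma^{1/2}G_u^\top$. We can write $\delta_u=G_u^\top a$, where $a$ is a signed basis vector or a difference of two basis vectors. Add a small constant in $(0,1/(2k))$ to every entry of $a$, and normalize. By (R1), this gives a vector $a_u$ such that:

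- $e_u=\Sigma^{1/2}G_u^\top a_u$ is a unit vector within angle $\theta/3$ of $\Sigma^{1/2}\delta_u$;
- each entry of $a_u$, and the sum of its entries, has absolute value in $[c,C]$.

Let $\sigma=\sin(\theta/3)$. We say that $v$ *covers* $u$ if $\operatorname{dist}(e_u,V_v)<\sigma$. Every block covers itself.

Since $\dim V_v<k$, the lines in $V_v$ have an angular $\theta/3$-net of size at most $C$. So for each $v$ there are at most $C$ lines such that every $\delta_u$ with $u$ covered by $v$ is within $\Sigma$-angle $\theta$ of one of them.

### C.2 Test functions

Let $H(w)=\log(1+\sum_le^{w_l})$ and $H_u=H(w_u)=h_u(f(x))$. The function $H$ is 1-Lipschitz, and (R1) gives $\mathbb EH_u^4\le C$.

**Lemma 13.** There are a constant $C_1\ge1$ and complex random variables $\psi_u$ with $|\psi_u|\le1$ such that, with $\lambda=e^{-C_1\sqrt{\log D}}$:

(a) $|\mathbb E[\psi_uH_u]|\ge\lambda$.

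(b) If $v$ does not cover $u$, then $|\mathbb E[\psi_uH_v]|\le D^{-2}$ and $|\mathbb E[\psi_u\overline{\psi_v}]|\le D^{-2}$.

*Proof.* **Step 1: Construction.** Fix $u$. Write $j=|B_u|-1$, $S=S_u$ and $a=a_u$, and put
$$
\omega=\sqrt{12\log D}/\sigma,\qquad\xi=\omega a,\qquad\mathcal D=\partial_1\cdots\partial_j(\partial_1+\dots+\partial_j).
$$
Direct differentiation gives $\mathcal DH=(-1)^{j-1}\rho$, where
$$
\rho(w)=\frac{j!\,e^{w_1+\dots+w_j}}{(1+\sum_le^{w_l})^{j+1}}.
$$
For any vector $t\in\mathbb R^j$, write $t_0=-\sum_{l\ge1}t_l$. Dirichlet's integral shows that $\rho$ is a probability density with characteristic function
$$
\varphi(t)=\prod_{l=0}^j\Gamma(1+it_l).
$$
Let $\gamma$ be the density of $N(0,S)$, and let $\chi(z)=e^{-z^\top S^{-1}z}$. Define
$$
\Psi(z)=\frac{\mathcal D[\chi(z)e^{i\xi\cdot z}]}{\gamma(z)}=q(z)\,e^{-z^\top S^{-1}z/2+i\xi\cdot z}.
$$
Here $q$ is a polynomial of degree at most $k$ with coefficients bounded by $C\omega^k$. Integrating by parts $j+1$ times gives
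$$
I(m):=\int\Psi(z)H(m+z)\gamma(z)\,dz=\int\chi(z)e^{i\xi\cdot z}\rho(m+z)\,dz.
\tag{4}
$$
Thus $|I|\le1$. Since $\nabla\rho$ is bounded, $I$ is $C$-Lipschitz. Set
$$
\psi_u=\overline{I(m_u)}\,\Psi(z_u)/(C\omega^k),
$$
with $C$ large enough that $|\psi_u|\le1$. This is a $C\omega$-Lipschitz function of $(m_u,z_u)$.

By Cauchy–Schwarz, replacing the true law by the second law in (R2) changes each expectation in (a) and (b) by at most $C\omega D^{-3}$. For large $D$ this is negligible compared with both $\lambda$ and $D^{-2}$. We work with that second law from now on.

**Step 2: Proof of (a).** By (4),
$$
\mathbb E[\psi_uH_u]=\mathbb E|I(m_u)|^2/(C\omega^k).
$$
Conditions (R1) and (R2) give $\mathbb E|m_u|^2\le C$, so $|m_u|\le C$ with probability at least $1/2$. It therefore suffices to show that $|I(m)|\ge e^{-C\omega}$ for bounded $m$.

Let $T\sim N(0,2S^{-1})$, so that $\chi(z)=\mathbb Ee^{iT\cdot z}$. Then (4) gives
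$$
|I(m)|=|\varphi(\xi)|\cdot\left|\mathbb E\left[e^{-iT\cdot m}\,\frac{\varphi(\xi+T)}{\varphi(\xi)}\right]\right|.
\tag{5}
$$
We use two classical facts. First, $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$, so $\log|\Gamma(1+it)|$ is $(\pi/2)$-Lipschitz. It follows that $|\varphi(\xi)|\ge e^{-C\omega}$, and that the ratio in (5) has modulus at most $e^{\pi\|T\|_1}$. Second, Stirling's formula gives
$$
\frac{d}{dt}\log\Gamma(1+it)=i\log|t|-\frac\pi2\operatorname{sgn}t+O(1/|t|).
$$
We have $|a_l|\in[c,C]$ for $0\le l\le j$. The terms $iT_l\log\omega$ cancel, because $\sum_{l=0}^jT_l=0$. So, as $\omega\to\infty$, the ratio in (5) tends to
$$
\exp\sum_{l=0}^jT_l\Big(i\log|a_l|-\frac\pi2\operatorname{sgn}a_l\Big)=:e^{\tau\cdot T},\qquad\tau\in\mathbb C^j,\quad|\tau|\le C.
$$
The convergence is uniform in $u$ and in bounded $T$. The bound $e^{\pi\|T\|_1}$ controls the Gaussian tail uniformly. Hence the expectation in (5) equals
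$$
\exp\big((\tau-im)^\top S^{-1}(\tau-im)\big)+o(1),
$$
uniformly in $u$ and in bounded $m$. Its modulus is at least $c$ for large $D$, which proves (a).

**Step 3: Proof of (b).** Write $n'=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then
$$
z_u^\top S^{-1}z_u=|P_{V_u}\zeta|^2,\qquad\xi\cdot z_u=\omega\,e_u\cdot\zeta.
$$
Since $v$ does not cover $u$, there is a unit vector $o\perp V_v$ with $s:=o\cdot e_u\ge\sigma$. Neither $H_v$ nor $\psi_v$ depends on the coordinate $t=o\cdot\zeta$.

Integrate $\Psi(z_u)$ over $t$ with everything else fixed, and shift the contour to $t+i\beta$, where $\beta=\omega s/2$. The factors change as follows.

- The Gaussian density of $t$ and the factor $e^{-|P_{V_u}\zeta|^2/2}$ each grow in modulus by at most $e^{\beta^2/2}$.
- The oscillating factor has modulus $e^{-\omega s\beta}$.
- The shifted polynomial, times the unshifted factor $e^{-|P_{V_u}\zeta|^2/2}$, is at most $C\omega^{2k}$ in modulus.

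The integral is therefore at most $C\omega^{2k}e^{-\omega^2s^2/4}\le C\omega^{2k}D^{-3}$ in modulus. Since $\mathbb E|H_v|\le C$ and $|\psi_v|\le1$, claim (b) follows for large $D$. ∎

### C.3 The rank argument

**Step 1: From loss to logit errors.** Let $\ell_u=\log p(B_u\mid x)-\log\tilde p(u\mid x)$, and let
$$
\Phi(t)=t-1+e^{-t}\ge\tfrac13\min\{t^2,|t|\}.
$$
A KL divergence is a sum of the nonnegative terms
$$
P^*\log(P^*/P)-P^*+P=P^*\,\Phi(\log(P^*/P)),
\tag{6}
$$
where the term is $P$ if $P^*=0$. By the log-sum inequality, merging the tokens of a block does not increase this sum.

When $p^*(B_u\mid x)>0$, we can write $\ell_u=t-t'$, where $t$ and $t'$ are the log-ratios of $p^*(B_u\mid x)$ to the two models' probabilities. Then $\min\{\ell_u^2,|\ell_u|\}\le12(\Phi(t)+\Phi(t'))$. Hence
$$
\mathbb E\sum_up^*(B_u\mid x)\min\{\ell_u^2,|\ell_u|\}\le24\varepsilon.
$$
Let $\mathcal G_u$ be the complement of the event in (R3). Call $u$ *accurate* if
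$$
\mathbb E\big[1_{\mathcal G_u}\min\{\ell_u^2,|\ell_u|\}\big]\le\varepsilon':=96\,\varepsilon\,e^{R\sqrt{\log D}}/\eta.
$$
By Markov's inequality, the inaccurate blocks have $\nu$-mass at most $\eta/4$. If the constant in the theorem is large enough, then $\varepsilon'\le\lambda^4$. Put
$$
M=D\varepsilon'/\lambda^5,\qquad N=128D/\eta+D^2\varepsilon'^2/\lambda^8.
$$
Split the error by size:
$$
s_u=\ell_u1_{\mathcal G_u\cap\{|\ell_u|\le1\}},\qquad t_u=\ell_u1_{\mathcal G_u\cap\{1<|\ell_u|\le M\}},\qquad\mathcal B_u=\{\ell_u\ne s_u+t_u\}.
$$
For accurate $u$ and large $D$,
$$
\mathbb Es_u^2\le\varepsilon',\qquad\mathbb E|t_u|\le\varepsilon',\qquad\mathbb Et_u^2\le M\varepsilon',\qquad\Pr(\mathcal B_u)\le D^{-2}+\frac{\varepsilon'}M\le\frac{2\lambda^5}D.
\tag{7}
$$

**Step 2: Sampling isolated blocks.** Call $u$ *isolated* if the blocks that cover it have $\nu$-mass at most $1/N$. We claim that the accurate isolated blocks have mass less than $\eta/4$. Suppose not, and let $\nu'\le(4/\eta)\nu$ be $\nu$ conditioned on them.

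By Lemma 13(b), the Hermitian kernel $\mathbb E[\psi_u\overline{\psi_v}]$ has $\nu'$-weighted absolute row sums at most $4/(\eta N)+D^{-2}$ on the support of $\nu'$. Schur's test gives, for every square-integrable $Y$,
$$
\sum_u\nu'(u)\,|\mathbb E[\psi_uY]|^2\le\Big(\frac4{\eta N}+D^{-2}\Big)\mathbb E|Y|^2.
\tag{8}
$$

Draw $u_1,\dots,u_L$ independently from $\nu'$, where $L=4D$. We abbreviate a subscript $u_i$ to $i$, and $\mathbb E$ continues to average over $(x,n)$ only. Let $J$ be the set of indices $i$ such that no $u_l$ with $l\ne i$ covers $u_i$. The mean of $L-|J|$ over the draw is at most $4L^2/(\eta N)\le D/2$. So $|J|\ge2D$ with probability at least $3/4$.

**Step 3: A matrix of low rank.** Let $\mathcal B=\bigcup_{l\le L}\mathcal B_l$, so that $\Pr(\mathcal B)\le8\lambda^5$. For $i,l\in J$, define
$$
A_{il}=\mathbb E\big[\psi_i1_{\mathcal B^c}(H_l-\ell_l)\big].
$$
The functions $H_u-\ell_u=\log\tilde p(u\mid x)-\log p(y_u\mid x)$ lie in $\mathcal L$, and $\dim\mathcal L\le D$ by Lemma 2(i). Hence $\operatorname{rank}A\le D$.

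Let $\Lambda$ be the diagonal matrix with entries $\mathbb E[\psi_iH_i]$. When $|J|\ge2D$, Lemma 13(a) and the Eckart–Young theorem give
$$
\|A-\Lambda\|_F^2\ge D\lambda^2.
\tag{9}
$$

**Step 4: The matrix is nearly diagonal.** Write $A-\Lambda=A^{(1)}-A^{(2)}-A^{(3)}$, where
$$
A^{(1)}_{il}=1_{i\ne l}\,\mathbb E[\psi_iH_l],\qquad
A^{(2)}_{il}=\mathbb E[\psi_i(1_{\mathcal B}H_l+1_{\mathcal B^c}s_l)],\qquad
A^{(3)}_{il}=\mathbb E[\psi_i1_{\mathcal B^c}t_l].
$$
Lemma 13(b) gives $\|A^{(1)}\|_F^2\le L^2D^{-4}=16D^{-2}$. It also shows that the Gram matrix of $(\psi_i)_{i\in J}$ has norm at most $1+LD^{-2}\le2$. Using (7) and $\mathbb EH_l^4\le C$, we get
$$
\|A^{(2)}\|_F^2\le2L\big(C\Pr(\mathcal B)^{1/2}+\varepsilon'\big)\le CD\lambda^{5/2}.
$$

For $A^{(3)}$ we bound the sum of squares over all $i,l\le L$. Put $\mathcal B^{(i)}=\bigcup_{l\ne i}\mathcal B_l$. For $i\ne l$,
$$
A^{(3)}_{il}=\mathbb E\big[\psi_i1_{(\mathcal B^{(i)})^c}\,t_l\big]-\mathbb E\big[\psi_i1_{\mathcal B\setminus\mathcal B^{(i)}}\,t_l\big].
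$$
The events $\mathcal B\setminus\mathcal B^{(i)}$ are disjoint. So, for fixed $l$, the moduli of the second terms sum to at most $\mathbb E|t_l|\le\varepsilon'$. The diagonal entry also has modulus at most $\varepsilon'$.

In the first term, the function $1_{(\mathcal B^{(i)})^c}t_l$ does not depend on $u_i$. We can therefore apply (8) when averaging over $u_i$. The mean of $\|A^{(3)}\|_F^2$ over the draw is thus at most
$$
3L\varepsilon'^2+2L^2\Big(\frac4{\eta N}+D^{-2}\Big)M\varepsilon'\le CD\lambda^3.
$$
The last inequality uses $M\varepsilon'=D\varepsilon'^2/\lambda^5$, $N\ge D^2\varepsilon'^2/\lambda^8$ and $\varepsilon'\le\lambda^4$.

By Markov's inequality, some draw has both $|J|\ge2D$ and $\|A^{(3)}\|_F^2\le2CD\lambda^3$. For this draw, (9) yields
$$
\lambda^2\le C\big(D^{-3}+\lambda^{5/2}\big).
$$
This is false for large $D$, since $\lambda=e^{-C_1\sqrt{\log D}}$. The claim of Step 2 follows.

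**Step 5: Covering the remaining blocks.** By Steps 1 and 2, the isolated blocks have total mass at most $\eta/2$. Draw $\lceil N\log(2/\eta)\rceil$ blocks independently from $\nu$. Each non-isolated block is left uncovered with probability at most $\eta/2$. So some draw covers blocks of total mass at least $1-\eta$.

By Appendix C.1, at most $CN$ lines suffice for these blocks. Substituting the values of $N$, $\varepsilon'$ and $\lambda$ gives the stated bound. ∎

## D Remaining proofs of Section 5

### D.1 Proof of Theorem 11

**Step 1: The first model.** Let $L=D^K$ and $d=\lceil17\log L\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product exceeding $1/2$ in absolute value with probability at most $2e^{-d/8}$. Since $L^2e^{-d/8}<1$, there are unit vectors $\delta_1,\dots,\delta_L$ with $|\delta_u\cdot\delta_v|\le1/2$ for $u\ne v$.

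Give block $u$ two tokens, with unembeddings $\pm\delta_u/2$ and zero biases. Let $n\sim N(0,I_d)$. Let the context be the cell of a fine grid that contains $n$, and let $f(x)$ be its center, with $|f(x)-n|\le D^{-4}$. Take $p^*=p$, $\Sigma=I_d$ and $\nu$ uniform. The first model has zero excess loss.

Condition (R1) holds with $R=4$. Condition (R2) holds because $|m_u|\le D^{-4}$, so replacing $(m_u,m_v)$ by an independent copy moves it by less than $D^{-3}$. For (R3), note that
$$
p(B_u\mid x)\ge\nu(u)e^{-W(f(x))},\qquad W(z)=\log\frac1L\sum_v\cosh(\delta_v\cdot z/2).
$$
The function $W$ is $\frac12$-Lipschitz, and $\mathbb EW(n)\le1/8$ by Jensen's inequality. Gaussian concentration gives
$$
\Pr\big[W(f(x))>4\sqrt{\log D}\big]\le e^{-2(4\sqrt{\log D}-1)^2}\le D^{-2}.
$$
This step works equally for any $d\ge17\log L$, and thus for exponentially many blocks.

**Step 2: A polynomial approximation.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose that a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Then it has a polynomial approximation of degree $j$ on $[-1,1]$ with error at most $2M\varrho^{-j}/(\varrho-1)$.

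Let $T=3\sqrt d$. On the strip $|\operatorname{Im}t|\le1$, the function $\log\cosh(t/2)$ is analytic and of size $O(1+|t|)$. Rescale $[-T,T]$ to $[-1,1]$ and take $\varrho=1+1/T$. This gives a polynomial $q$ of degree $j$ with
$$
\sup_{|t|\le T}|q(t)-\log\cosh(t/2)|\le O(T^2)\,(1+1/T)^{-j}.
\tag{10}
$$
Take $j=\lfloor c_1\log D\rfloor$, with $c_1=c_1(K)>0$ small enough that
$$
\binom{d+j}{j}\le\big(e(d+j)/j\big)^j\le\sqrt D
$$
for large $D$. Since $T=O(\sqrt{K\log D})$, the error in (10) is at most $e^{-2c\sqrt{\log D}}$ for some $c=c(K)>0$ and all large $D$.

**Step 3: The second model.** If $|f(x)|\le T$, let $\tilde f(x)$ list the monomials of degree at most $j$ in $f(x)$. Otherwise let $\tilde f(x)=0$. Let $\tilde g(u)$ list the coefficients of $z\mapsto q(\delta_u\cdot z)$, and let $\tilde b=0$. Then $\tilde d\le\sqrt D$, so $d+\tilde d+2\le D$ for large $D$.

The true block probabilities are proportional to $\cosh(\delta_u\cdot f(x)/2)$. When $|f(x)|\le T$, the KL divergence is therefore at most twice the error in (10). The remaining contexts have probability at most $e^{-d/2}$. On them the prediction is uniform, so the divergence is at most $\log L$. The excess loss is at most
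$$
2e^{-2c\sqrt{\log D}}+e^{-d/2}\log L\le e^{-c\sqrt{\log D}}
$$
for large $D$. ∎

### D.2 Proof of Corollary 12

Put
$$
P_x(y)=\frac{p^*(x)\,p(y\mid x)}{p^*(y)},\qquad Q_u(y)=\frac{p^*(B_u)\,\tilde p(y\mid u)}{p^*(y)}.
$$
Agreement reads $Q_u=\sum_{x\in B_u}P_x$. Moreover,
$$
\log P_x(y)=g(y)\cdot f(x)+\log\frac{p^*(x)}{Z(x)}+\big(b(y)-\log p^*(y)\big).
$$
This has the form of a log-probability in Section 2 with tokens and contexts exchanged, where the last term plays the role of the normalizer. The same holds for $\log Q_u$.

Lemma 2(i) and (ii) and the proofs of Theorems 7 and 10 use only this form, except in (6). There we need the sum of the terms to equal the excess loss. This remains true, because
$$
\mathbb E_{y\sim p^*}\sum_x\Big[p^*(x\mid y)\log\frac{p^*(x\mid y)}{P_x(y)}-p^*(x\mid y)+P_x(y)\Big]
=\mathbb E_{x\sim p^*}\mathrm{KL}\big(p^*(\cdot\mid x)\,\|\,p(\cdot\mid x)\big).
$$
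The same identity holds for $Q_u$ and the second model. Both proofs therefore apply after the stated substitutions. ∎
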